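\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\W}{\mathcal W}

\title{Exact H\"older Dependence on the Vertex Mechanism for Sticky Diffusions on Star Networks and Their Markov Chain Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the path law of a sticky diffusion on a star network reacts to an error at the vertex. The process starts at the vertex, and on each edge it has a $C^2_b$ drift and a constant diffusion coefficient. We prove that a perturbation of size $s$ of the stickiness and of the edge weights moves the law by $s^{1/\min(p,2)+o(1)}$ in the $p$-Wasserstein distance for the uniform metric. As a consequence of a discrete version of this result, the Markov chain of Basti, Berry and Camilli has exact order $1/(2\min(p,2))$ in the time step as soon as one drift is nonzero at the vertex. Its mean order is then $1/2$, but no coupling has root-mean-square order above $1/4$. A drift-dependent vertex rule restores order $1/2$ for every finite $p$. The lower bounds rest on a substitute for the occupation time which, on typical paths, is Lipschitz with respect to the \emph{square} of the uniform distance.
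\end{abstract}

\section{Introduction}
A diffusion on a network is specified by a second-order operator on each edge and by a transmission condition at each vertex \cite{fw,fs}. Under a sticky condition the process stays at the vertex for a set of times of positive measure, which models a delay at a junction; see \cite{bc}. Random walks that are held at a point are the usual discrete counterpart of such processes \cite{amir,bhc}. For star networks, Basti, Berry and Camilli \cite{bbc} introduced a chain of this kind with a fixed time step $h$ and an edge-adapted lattice. They proved convergence in distribution and derived from the chain a scheme for Hamilton--Jacobi--Bellman equations.

The vertex rule of \cite{bbc} uses the stickiness and the edge weights, but not the drift. This amounts to an error of order $\sqrt h$ in the vertex parameters. Since the mesh size is also of order $\sqrt h$, one might expect the error to be harmless for the approximation of paths. We ask whether this is so. More generally, how far does a small error at the vertex move the paths?

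Two kinds of quantitative results are available. For expectations at a fixed time, Meier, Li and Zhang \cite{mlz} showed that putting the drift into the boundary rate of a continuous-time chain on an interval improves the error from first to second order in the mesh size. Time-stepping methods of weak order one on the half-line are given in \cite{jhc,nt}. For whole paths, the natural measure is the Wasserstein distance $\W_p$ for the uniform metric \cite{ajk}, which is the least $L^p$ error over all couplings. Ankirchner, Kruse and Urusov \cite{aku} obtained every order below $1/4$ for a class of chains approximating one-dimensional diffusions in natural scale, sticky points included. Their optimality example concerns one particular coupling. For space-time Markov chains on the line \cite{alv} and on metric graphs \cite{ana}, every order below $\frac14\wedge\frac1p$ is known, in a parameter that plays the role of $h$. To our knowledge, no lower bound showing an effect of stickiness on the pathwise order has been proved.

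The main goal of this work is to answer the question above with matching upper and lower bounds. We consider sticky processes started at the vertex, with $C_b^2$ drifts and constant diffusion coefficients on the edges. The diffusion has a vertex parameter $c\in(0,\infty)^N$, and every nondegenerate nearest-neighbor vertex rule has an effective parameter $a\in(0,\infty)^N$. We prove that, locally uniformly in $a$ and $c$,
\[
\W_p(\text{chain},\text{diffusion})=h^{o(1)}\Bigl(\sqrt h+|a-c|^{1/(p\wedge2)}\Bigr),\qquad 1\le p<\infty .
\]
Thus the path law of the diffusion is H\"older in its vertex condition with critical exponent $1/(p\wedge 2)$. If some drift is nonzero at the vertex, the order of the scheme of \cite{bbc} decreases from $1/2$ at $p=1$ to $1/4$ at $p=2$, and is constant afterwards. Order $1/2$ is recovered for all $p$ by a network version of the correction of \cite{mlz}.

The main new ingredient is the lower bound. Heuristically, an excursion leaves the vertex like the square root of time, so moving a path by $D$ moves the endpoints of its excursions by about $D^2$ only. Occupation times do not inherit this stability, since about $1/D$ excursions are affected. The lengths of the long excursions do not inherit it either, since an excursion may be cut in two. We construct, through a multi-level covering problem, a functional that is close to the occupation time and changes by at most $h^{-o(1)}D^2$ between typical paths. Its mean detects $|a-c|$, and this forces $\E D^2\ge h^{o(1)}|a-c|$ under every coupling. The matching upper bound follows the dyadic strategy of Koml\'os, Major and Tusn\'ady \cite{kmt}, in the form used for bridges in \cite{ltf}. We apply it first to the visits to the vertex and then to each excursion.

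The paper is organized as follows. Section~\ref{sec:prelim} recalls the diffusion and its excursions. Section~\ref{sec:scheme} defines the chains, states the main theorem and reduces it to three propositions. Section~\ref{sec:rigid} compares two vertex rules and contains the lower bound. Section~\ref{sec:coupling} couples the chain with the diffusion. Three lemmas are proved in the appendices.

\section{Networks, Sticky Diffusions and Excursions}\label{sec:prelim}
Let $\mathcal I=\{1,\dots,N\}$, $N\ge1$. The network $\Gamma$ consists of half-lines $\Gamma^\iota$, $\iota\in\mathcal I$, glued at a vertex $O$, and $d$ is its geodesic distance. We assume, for every $\iota\in\mathcal I$:
\begin{enumerate}
\item[\textbf{(H1)}] $b^\iota\in C^2([0,\infty))$ is bounded together with its first two derivatives;
\item[\textbf{(H2)}] $\sigma^\iota$ is a positive constant.
\end{enumerate}
For $c\in(0,\infty)^N$, let $X^c$ be the diffusion started at $O$ with generator and vertex condition
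\[
\mathcal Gf=\tfrac12(\sigma^\iota)^2\partial_{xx}f^\iota+b^\iota\partial_xf^\iota\quad\text{on }\Gamma^\iota,
\qquad
\mathcal Gf(O)=\sum_{\iota\in\mathcal I}c^\iota\sigma^\iota\partial_xf^\iota(0);
\]
see \cite{fw,bc}. In the notation of \cite{bbc}, $c^\iota=\gamma^\iota/\eta$, where $\eta>0$ is the stickiness and the positive weights $\gamma^\iota$ sum to one. For $T>0$ and processes $Y,Y'$ with values in $\Gamma$, set
\[
D=D(Y,Y'):=\sup_{t\le T}d(Y(t),Y'(t)),\qquad \W_p(Y,Y'):=\inf\|D\|_{L^p},
\]
where the infimum runs over all couplings.

The change of variable $x\mapsto x/\sigma^\iota$ is bi-Lipschitz. It preserves $c$ and the transition probabilities of the chains defined below. In the rest of this section, in all auxiliary results and in all proofs, we therefore take $\sigma^\iota=1$. The distance of $X^c$ from $O$ then solves
\begin{equation}\label{eq:sde}
dx=\mathbf 1_{\{X^c\ne O\}}\bigl(b^\iota(x)\,dt+dB_t\bigr)+\Bigl(\sum_\iota c^\iota\Bigr)\mathbf 1_{\{X^c=O\}}\,dt .
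\end{equation}

We use the following standard facts from excursion theory; see \cite[Chapters III--IV]{ber}, \cite[Chapter XII]{ry} and the time change in \cite{bc}. Take the time spent at $O$ as local time. The inverse local time has unit drift, and the excursion measure is $\sum_\iota c^\iota\mathbf n^\iota$. Here $\mathbf n^\iota=\lim_{x\downarrow0}x^{-1}\P^\iota_x$, and $\P_x^\iota$ is the law of the diffusion on $\Gamma^\iota$ stopped at the hitting time $\zeta$ of $O$. Define
\[
S^\iota(t):=\mathbf n^\iota(\zeta>t),\qquad \varrho^\iota:=-(S^\iota)',\qquad u^c(t):=\P(X^c(t)=O).
\]
The function $u^c$ is continuous. With $\Psi^\iota(\lambda):=-\partial_x\E^\iota_x[e^{-\lambda\zeta}]\big|_{x=0}$, we have
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\lambda t}S^\iota(t)\,dt=\frac{\Psi^\iota(\lambda)}\lambda,
\qquad
\int_0^\infty e^{-\lambda t}u^c(t)\,dt=\frac1{\lambda+\sum_\iota c^\iota\Psi^\iota(\lambda)} .
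\end{equation}

By an \emph{arc} of length $t$ we mean either an excursion conditioned on $\zeta=t$ (a complete arc), or the restriction to $[0,t]$ of an excursion conditioned on $\zeta>t$ (an incomplete arc). For $b^\iota=0$ these are the Brownian excursion and meander. The first is the Euclidean norm of three independent Brownian bridges, and the second is the norm of one bridge and two Brownian motions. By Girsanov's theorem, the law of a general arc $\omega$ has a density with respect to the Brownian one proportional to
\begin{equation}\label{eq:girsanov}
M(\omega):=\exp\Bigl(\int_0^{\omega(t)}b^\iota(x)\,dx-\int_0^tV^\iota(\omega(s))\,ds\Bigr),
\qquad V^\iota:=\tfrac12\bigl((b^\iota)^2+\partial_xb^\iota\bigr).
\end{equation}

\section{The random-walk scheme and its pathwise error}\label{sec:scheme}
In this section we describe the chain of \cite{bbc} with a general vertex rule, and we determine its distance from the diffusion.

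\subsection{Formulation of the scheme}
The chain starts at $O$ and lives on the points $j\sigma^\iota\sqrt h$, $j\in\N$, of the edges. From $x>0$ on $\Gamma^\iota$ it moves to $x\pm\sigma^\iota\sqrt h$ with probability
\[
p^\iota_\pm(x):=\frac12\Bigl(1\pm\frac{\sqrt h}{\sigma^\iota}b^\iota(x)\Bigr).
\]
At $O$ it stays with probability $q^0>0$, and it moves to the first lattice point of $\Gamma^\iota$ with probability $q^\iota>0$. We parametrize the vertex rule by its \emph{effective parameter} $a\in(0,\infty)^N$, defined by
\begin{equation}\label{eq:effective}
\frac{q^\iota}{q^0}=2p_+^\iota(0)\,a^\iota\sqrt h,\qquad \iota\in\mathcal I.
\end{equation}
We write $X^{h,a}_k$ for the chain and $X^{h,a}(t):=X^{h,a}_{\lfloor t/h\rfloor}$ for its interpolation. The scheme $\widehat X^h$ of \cite{bbc} has $q^0=\eta/(\eta+\sqrt h)$ and $q^\iota=\gamma^\iota\sqrt h/(\eta+\sqrt h)$. Its effective parameter is
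\begin{equation}\label{eq:defect}
a^\iota=\frac{c^\iota}{2p^\iota_+(0)}=c^\iota-\frac{c^\iota b^\iota(0)}{\sigma^\iota}\sqrt h+O(h).
\end{equation}

\subsection{Exact order of the scheme}
We can now state the main result. The norm on $\mathbb R^N$ is the maximum norm.

\begin{thm}\label{thm:main}
Assume \textbf{(H1)}--\textbf{(H2)}. Let $\mathcal K\subset(0,\infty)^N$ be compact, $T>0$, $1\le p<\infty$ and $\varepsilon>0$. There exists $h_0>0$ such that, for all $h<h_0$ and $a,c\in\mathcal K$, the processes started at $O$ satisfy
\[
h^{\varepsilon}\Bigl(\sqrt h+|a-c|^{1/(p\wedge2)}\Bigr)
\le \W_p(X^{h,a},X^c)\le
h^{-\varepsilon}\Bigl(\sqrt h+|a-c|^{1/(p\wedge2)}\Bigr).
\]
\end{thm}

\begin{cor}\label{cor:main}
Under the same assumptions:
\begin{enumerate}
\item[\rm(i)] $\W_p(X^a,X^c)=|a-c|^{1/(p\wedge2)+o(1)}$ as $|a-c|\to0$, with $a,c\in\mathcal K$.
\item[\rm(ii)] For $\eta>0$ and $c=\gamma/\eta$, the scheme of \cite{bbc} satisfies
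\[
\lim_{h\to0}\frac{\log \W_p(\widehat X^h,X^c)}{\log h}=
\begin{cases}
1/2,&\text{if }b^\iota(0)=0\text{ for every }\iota,\\
1/(2p),&\text{if some }b^\iota(0)\ne0\text{ and }1\le p\le2,\\
1/4,&\text{if some }b^\iota(0)\ne0\text{ and }p\ge2.
\end{cases}
\]
\item[\rm(iii)] Let $q^0$ and $q^\iota$ be proportional to $\eta$ and $\gamma^\iota\sqrt h\,(1+\sqrt h\,b^\iota(0)/\sigma^\iota)$, respectively. For this rule the limit in {\rm(ii)} equals $1/2$ for every $p$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), take $h=|a-c|^4$ and compare both diffusions with $X^{h,a}$. Part (ii) follows from \eqref{eq:defect}. The rule in (iii) has $a=c$.
\end{proof}

From now on $h$ is small, $a,c\in\mathcal K$, and
\[
\delta:=\sqrt h,\qquad L:=\log(1/h),\qquad \Delta:=h+|a-c|.
\]
Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the drifts, $\mathcal K$ and $T$. A quantity is \emph{negligible} if it is $O(h^m)$ for every $m$, uniformly in the other parameters. An event is negligible if its probability is.

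The radial part of the chain has steps at most $\delta$, with conditional means $O(h)$. By Azuma's inequality, and its analogue for \eqref{eq:sde}, both $Y=X^{h,a}$ and $Y=X^c$ satisfy
\begin{equation}\label{eq:modulus}
d(Y(s),Y(t))\le L\sqrt{|t-s|+h}\qquad\text{for all }s,t\le T
\end{equation}
outside a negligible event. For the same reason, every moment of $\sup_{t\le T}d(Y(t),O)$ is bounded. Hence negligible events make a negligible contribution to $\W_p$.

The theorem rests on three propositions. The first two are proved in Section~\ref{sec:rigid} and the third in Section~\ref{sec:coupling}.

\begin{prop}\label{prop:split}
For $1\le p\le2$, we have $\W_p(X^{h,a},X^{h,c})\le CL\,(\delta+|a-c|^{1/p})$.
\end{prop}

\begin{prop}\label{prop:rigid}
Every coupling of $X^{h,a}$ and $X^{h,c}$ satisfies
\[
|a-c|\le e^{C(\log L)^2}\,\E[D^2\wedge1]+h^2 .
\]
\end{prop}

\begin{prop}\label{prop:coupling}
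There is a coupling of $X^{h,a}$ and $X^c$ such that $D\le e^{L^{3/4}}\sqrt\Delta$ outside a negligible event.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:coupling} gives the upper bound for $p\ge2$. It also gives, for every $p$,
\begin{equation}\label{eq:calibrated}
\W_p(X^{h,c},X^c)\le h^{1/2-\varepsilon}.
\end{equation}
For $p<2$ the upper bound follows from \eqref{eq:calibrated} and Proposition~\ref{prop:split}.

For the lower bound, set $\vartheta:=|a-c|^{1/(p\wedge2)}$. With probability at least $1/2$ the chain makes a jump of size $\delta$ before time $T$, whereas $X^c$ is continuous. Hence $\W_p(X^{h,a},X^c)\ge\delta/4$. If $\vartheta\le h^{1/2-3\varepsilon}$, this is at least $h^{4\varepsilon}(\delta+\vartheta)$. Otherwise $|a-c|\ge h$. Since $\|D\|_{L^p}^{p\wedge2}\ge\E[D^2\wedge1]$, Proposition~\ref{prop:rigid} and \eqref{eq:calibrated} then yield
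\[
\W_p(X^{h,a},X^c)\ge h^\varepsilon\vartheta-h^{1/2-\varepsilon}\ge h^{4\varepsilon}(\delta+\vartheta).
\]
As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{rem}[Scope]
On a single edge, the rule of Corollary~\ref{cor:main}(iii) has the same jump rate as Scheme~2 of \cite{mlz}, up to a factor $1+O(h)$. What is new here is its effect on the paths. We do not identify the subpolynomial factors in Theorem~\ref{thm:main}, and we make no claim for $\eta=0$ or for other initial points.
\end{rem}

\subsection{Excursions of the chain}
Let $\zeta_h^\iota\in2h\N\cup\{\infty\}$ be the duration of an excursion of the chain in $\Gamma^\iota$, first step included. Set
\[
S_h^\iota(t):=\frac{2p_+^\iota(0)}{\delta}\P(\zeta^\iota_h>t),\qquad
\varrho_h^\iota(t):=\frac{2p_+^\iota(0)}{\delta}\,\frac{\P(\zeta^\iota_h=t)}{2h},\qquad
u_h^a(t):=q^0\,\P(X^{h,a}(t)=O).
\]
By \eqref{eq:effective}, a visit to $O$ starts an excursion in $\Gamma^\iota$ longer than $t$ with probability $hq^0a^\iota S_h^\iota(t)$. The next lemma explains the normalization \eqref{eq:effective}. It is proved in Appendix~\ref{app:kernel}.

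\begin{lem}\label{lem:kernel}
On $(0,T]$ we have $S^\iota\asymp t^{-1/2}$, $\varrho^\iota\asymp t^{-3/2}$ and $u^c\asymp1$. The logarithmic derivatives of these functions are $O(1/t)$. For $t\in h\N\cap(0,T]$, with $t\in2h\N$ in the second estimate,
\[
\Bigl|\frac{S_h^\iota(t)}{S^\iota(t)}-1\Bigr|\le\frac{Ch}t,\qquad
\Bigl|\frac{\varrho_h^\iota(t)}{\varrho^\iota(t)}-1\Bigr|\le\frac{Ch}t,\qquad
|u_h^a(t)-u^c(t)|\le\frac{C\Delta}t .
\]
\end{lem}

\section{Comparison of two vertex rules: rigidity of occupation times}\label{sec:rigid}
We first construct a simple coupling of $X^{h,a}$ and $X^{h,c}$. It proves Proposition~\ref{prop:split}, and it is also used in the lower bound.

\subsection{A splitting coupling}
\begin{lem}\label{lem:exit}
Let $(R_k)$ be a nonnegative adapted process. Assume that, on $\{R_k>0\}$, the increment $R_{k+1}-R_k$ is bounded by $2\delta$ in absolute value, has conditional mean at most $Ch$, and has conditional second moment at least $h/2$. There is $r_0>0$, depending only on $C$, such that for $4\delta\le r\le r_0$ and deterministic $R_0<r$, the exit time $\tau$ from $(0,r)$ satisfies
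\[
h\,\E\tau\le8rR_0,\qquad \P(R_\tau\ge r)\le4R_0/r .
\]
\end{lem}

\begin{proof}
Let $\phi(x)=x-x^2/(2r)$. Before $\tau$, the increments of $\phi(R_k)$ have conditional mean at most $Ch-h/(4r)\le-h/(8r)$. Moreover $\phi\ge0$ on $[0,3r/2]$ and $\phi\ge r/4$ on $[r,3r/2]$. Both bounds follow by optional stopping.
\end{proof}

We couple the two chains as follows. They move together, using a maximal coupling of the vertex rules at $O$, until they split. They then move independently until both are at $O$ at the same time, and the procedure restarts. For $t\in h\N\cap(0,T]$, let
\[
\mathcal T_t:=h\,\#\{k<t/h:X^{h,a}_k\ne X^{h,c}_k\}.
\]

\begin{lem}\label{lem:split}
Under this coupling, for $4\delta\le r\le r_0$,
\[
\P(D>r)\le C|a-c|/r,\qquad \E[\mathcal T_t\wedge r^2]\le Ctr\,|a-c| .
\]
\end{lem}

\begin{proof}
A split has probability at most $C\delta|a-c|$ at each step. The expected number of splits up to time $t$ is therefore at most $Ct|a-c|/\delta$. After a split, the sum $R$ of the two radial parts starts from at most $2\delta$, dominates the distance between the chains, and satisfies the assumptions of Lemma~\ref{lem:exit}. It reaches $r$ before $0$ with probability at most $8\delta/r$. The duration of the independent phase, truncated at $r^2$, has mean at most $16r\delta+r^2\cdot8\delta/r$. It remains to sum over the splits.
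\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
By \eqref{eq:modulus}, $D\le CL$ outside a negligible event. Hence
\[
\E D^p\le C\delta^p+C|a-c|\int_{4\delta}^{r_0}r^{p-2}\,dr+CL^p\,\P(D>r_0)\le C\delta^p+CL^p|a-c|.\qedhere
\]
\end{proof}

Next we show that mean occupation times detect the vertex parameter. Let
\[
m^\iota_a(t):=h\sum_{k<t/h}\P\bigl(X_k^{h,a}\in\Gamma^\iota\setminus\{O\}\bigr).
\]

\begin{lem}\label{lem:mean}
There is $t_0\in(0,T]$, independent of $h,a,c$, such that for $t=h\lfloor t_0/h\rfloor$ we have
$\max_\iota|m^\iota_a(t)-m^\iota_c(t)|\ge|a-c|/C$.
\end{lem}

\begin{proof}
Write $q^0_a$ for the holding probability, and set $\Theta^\iota(s):=h\sum_{0<jh<s}S_h^\iota(jh)$. Decomposing at the last visit to $O$ gives
\[
m_a^\iota(t)=q^0_aa^\iota\,\Sigma_a,\qquad
\Sigma_a:=h\sum_{k<t/h}\P(X_k^{h,a}=O)\,\Theta^\iota(t-kh).
\]
By Lemma~\ref{lem:kernel}, used with equal parameters, $\Theta^\iota(s)\le C\sqrt s$, and $\Sigma_a\ge t^{3/2}/C$ when $t/h$ is large. If $t\le r_0^2$, Lemma~\ref{lem:split} with $r=\sqrt t$ gives
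\[
|\Sigma_a-\Sigma_c|\le C\sqrt t\,\E\mathcal T_t\le Ct^2|a-c|.
\]
Since $q_a^0=1-O(\delta)$ and $|q_a^0-q_c^0|\le C\delta|a-c|$, some $\iota$ satisfies $|q^0_aa^\iota-q^0_cc^\iota|\ge|a-c|/2$. For this edge,
\[
|m_a^\iota(t)-m_c^\iota(t)|\ge\bigl(t^{3/2}/C-Ct^2\bigr)|a-c|.
\]
We conclude by fixing $t_0$ small.
\end{proof}

\subsection{A substitute for the occupation time}
Fix $t$ as in Lemma~\ref{lem:mean}, and an edge $\iota$ that attains the maximum there. Let $\mathbb T:=\{0,\dots,t/h-1\}$, and write $|A|:=h\,\#A$ for $A\subset\mathbb T$. In this subsection, an interval is a set of consecutive elements of $\mathbb T$. To a lattice path $(X_k)$, with radial part $(x_k)$, we associate
\[
Z:=\{k\in\mathbb T: X_k\notin\Gamma^\iota\setminus\{O\}\}.
\]
Set $Q:=\lceil L^3\rceil$.

\begin{defi}
A path is \emph{good} if the following two conditions hold for every interval $I$.
\begin{enumerate}
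\item[(G1)] $Z\cap I$ is contained in a union $U$ of at most $Q$ subintervals of $I$ with $|U\setminus Z|\le|Z\cap I|^2/L$.
\item[(G2)] If $I\cap Z=\emptyset$, then $|\{k\in I:x_k\le r\}|\le L^3r^2$ for every $r\in\delta\N$.
\end{enumerate}
\end{defi}

The square in (G1) is where stickiness enters. While the chain spends time $s$ at the vertex, its longest excursion has length of order $s^2$.

\begin{lem}\label{lem:good}
The path of $X^{h,a}$ is good outside a negligible event.
\end{lem}

\begin{proof}
For (G1), fix $k\in\mathbb T$ and $1\le m\le t/h$. Set $s=mh$ and $v=s^2/L^4$. Let $\zeta_i$ be the duration of the excursion in $\Gamma^\iota$ started at the $i$-th visit to $O$ from step $k$ on, with $\zeta_i=0$ if there is no such excursion. By Lemma~\ref{lem:kernel}, the conditional probability of $\{\zeta_i>y\}$ given the past is at most $Chy^{-1/2}$ for $0<y\le T$. The variables $(\zeta_i/v)\wedge1$, $i\le m$, therefore have conditional means at most $Chv^{-1/2}=CL^2/m$. Their sum $Y$ satisfies $\E e^Y\le e^{CL^2}$. Hence, outside a negligible event, $Y<L^3$ for all $k$ and $m$.

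Now let $I$ start at $k$, with $|Z\cap I|=mh$. The gaps of $Z\cap I$ inside its convex hull come from excursions counted among $\zeta_1,\dots,\zeta_m$. At most $Q-1$ of these excursions are longer than $v$, and the others have total length at most $L^3v=s^2/L$. Removing the long gaps from the convex hull gives $U$.

Condition (G2) is trivial if $r=0$ or $16r>r_0$. Otherwise apply Lemma~\ref{lem:exit} to the radial part, with radius $16r$. From any point at distance at most $r$ from $O$, the chain hits $O$ within time $512r^2$ with probability at least $1/2$. By the strong Markov property, it spends more than $L^3r^2$ in $(0,r]$ before hitting $O$ with probability at most $2^{1-L^3/512}$. A union bound over $r$ and the starting step concludes the proof.
\end{proof}

Set $J:=\lceil\log_2(2L)\rceil$. A \emph{tower} is a family $\emptyset=U_0\subset U_1\subset\dots\subset U_J\subset\mathbb T$ in which $U_j$ is a union of fewer than $(Q+1)^j$ intervals. Define
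\begin{equation}\label{eq:F}
F(Z):=\min_{\text{towers}}\ \sum_{j=0}^J\bigl|(Z\cup U_J)\setminus U_j\bigr| .
\end{equation}
The term $j=0$ and the choice $U_1=\mathbb T$ show that $|Z|\le F(Z)\le T$. If $(U_j)$ is optimal for $Z$, using it for another set $Z'$ gives
\begin{equation}\label{eq:Flip}
F(Z')\le F(Z)+(J+1)\,|Z'\setminus(Z\cup U_J)| .
\end{equation}
The key point is the following lemma.

\begin{lem}\label{lem:F}
Let $X,X'$ be good lattice paths, with associated sets $Z,Z'$. Then
\[
0\le F(Z)-|Z|\le T^2/L,\qquad |F(Z)-F(Z')|\le e^{C(\log L)^2}D(X,X')^2 .
\]
\end{lem}

\begin{proof}
Let $(U_j)$ be optimal for $Z$, and let $s_j$ be the $j$-th term in \eqref{eq:F}. Fix $j<J$. The complement of $U_j$ consists of at most $(Q+1)^j$ intervals. Applying (G1) to each of them, we obtain a union $U\supset Z\cup U_j$ of fewer than $(Q+1)^{j+1}$ intervals with
\[
|U\setminus(Z\cup U_j)|\le|Z\setminus U_j|^2/L\le s_j^2/L .
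\]
Replace each of $U_{j+1},\dots,U_J$ by $U$. For $j=0$ the new tower has cost $|U|\le|Z|+T^2/L$, which proves the first assertion. For any $j$, the terms of index larger than $j$ become zero, and each of the other $j+1$ terms increases by at most $s_j^2/L$. Optimality therefore gives
\[
s_{j+1}\le Js_j^2/L .
\]
Since $s_0\le T$ and $JT/L\le1/e$, it follows that $Js_J/L\le\exp(-2^J)\le h^2$. Thus $|Z\setminus U_J|=s_J<h$, which means that $Z\subset U_J$.

Let $k\in Z'\setminus U_J$. Then $X_k$ lies in $\Gamma^\iota\setminus\{O\}$ and $X_k'$ does not, so $x_k\le D$. The complement of $U_J$ consists of at most $(Q+1)^J$ intervals disjoint from $Z$, and $D\in\delta\N$. By (G2) and \eqref{eq:Flip},
\[
F(Z')-F(Z)\le(J+1)(Q+1)^JL^3D^2\le e^{C(\log L)^2}D^2 .
\]
Exchanging the two paths completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $Z,Z'$ be associated with $X^{h,a},X^{h,c}$, and let $G(Z):=F(Z)-|Z|$. By \eqref{eq:Flip}, $|G(Z)-G(Z')|\le(J+2)|Z\triangle Z'|$. If both paths are good, we also have $|G(Z)-G(Z')|\le T^2/L$. Under the splitting coupling, $|Z\triangle Z'|\le\mathcal T_t$. Lemmas~\ref{lem:split} and~\ref{lem:good}, with $r=T/\sqrt L$, then give
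\[
|\E G(Z)-\E G(Z')|\le(J+2)\,\E[\mathcal T_t\wedge(T^2/L)]+h^3\le\frac{CJ}{\sqrt L}|a-c|+h^3 .
\]
On the other hand, $\bigl|\E|Z|-\E|Z'|\bigr|\ge|a-c|/C$ by Lemma~\ref{lem:mean}. Since $J/\sqrt L\to0$, we obtain
\[
|\E F(Z)-\E F(Z')|\ge|a-c|/C-h^3 .
\]
The left-hand side depends only on the two laws. Under any coupling it is at most $e^{C(\log L)^2}\E[D^2\wedge1]+h^3$, by Lemmas~\ref{lem:good} and~\ref{lem:F} and the bound $0\le F\le T$.
\end{proof}

\section{Coupling of the chain with the diffusion}\label{sec:coupling}
We now prove Proposition~\ref{prop:coupling}. Rounding $T$ up, we assume $T\in h\N$. We first couple the excursion intervals of $X^{h,a}$ and $X^c$, and then the arcs themselves.

For a path and a time $m$, let $m-x$ and $m+y$ be the last visit to $O$ up to time $m$ and the first visit from time $m$ on. In particular $x=y=0$ if the path is at $O$ at time $m$. Unprimed quantities refer to the chain, observed at times in $h\N$, and primed quantities refer to the diffusion. A \emph{bridge} over an interval is the process conditioned to be at $O$ at both endpoints.

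A \emph{pair} consists of two subintervals $[s,t]$ and $[s',t']$ of $[0,T]$, with $s,t\in h\N$. Its \emph{discrepancy} is
\[
\kappa:=\max\{\Delta,|s-s'|,|t-t'|\}.
\]
The next two lemmas are proved in Appendix~\ref{app:coupling}.

\begin{lem}\label{lem:step}
There is a constant $K$ with the following properties.
\begin{enumerate}
\item[\rm(i)] Consider a pair with $t-s\ge KL\kappa$, and let $m\in h\N$ be within $h$ of $(s+t)/2$. For the two bridges, the variables $(x,y)$ and $(x',y')$ and the edges occupied at time $m$ can be coupled so that
\[
|x-x'|+|y-y'|\le CL\kappa,\qquad \P(x+x'>0)\le C\sqrt{t-s},
\]
and so that the edges agree whenever $x>0$ and $x'>0$.
\item[\rm(ii)] Assume $T\ge KL\Delta$. For the unconditioned processes and $m=T$, there is a coupling with $|x-x'|\le CL\Delta$ in which the edges agree whenever $x>0$ and $x'>0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:arc}
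Let $\omega_h$ be an arc of the chain of length $\ell\le T$, and let $\omega$ be an arc of the diffusion of length $\ell'\le T$. Assume that they lie on the same edge and are both complete or both incomplete. They can be coupled so that, outside a negligible event,
\[
\sup_{0\le s\le1}|\omega_h(s\ell)-\omega(s\ell')|\le e^{CL^{2/3}}\sqrt{h+|\ell-\ell'|}.
\]
\end{lem}

Lemma~\ref{lem:step} may multiply the discrepancy by $CL$, and it will be iterated about $L$ times. Stickiness makes this loss rare, because on short intervals both bridges are usually at $O$ at time $m$.

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
If $T<KL\Delta$, any coupling works by \eqref{eq:modulus}. Otherwise, sample the last visits to $O$ by Lemma~\ref{lem:step}(ii). This gives the root pair $[0,T-x]$, $[0,T-x']$. Call a pair terminal if $t-s<KL\kappa$. To any other pair apply Lemma~\ref{lem:step}(i), and give it the two children
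\[
\bigl([s,m-x],[s',m-x']\bigr),\qquad\bigl([m+y,t],[m+y',t']\bigr).
\]
The length $t-s$ is multiplied by at most $2/3$ at each generation, so the tree has depth at most $CL$.

We then fill in the paths, independently over the pieces. Terminal pairs receive independent bridges. Two arcs revealed in the same step are coupled by Lemma~\ref{lem:arc}. An arc revealed for one process only is sampled from its law. At each stage, given everything drawn so far, each process is sampled from its own conditional law. Given its excursion interval around $m$ and the edge, a bridge splits into two bridges and an arc, all independent. Backward induction on the tree therefore shows that the two paths have the correct laws.

Call a step active if $x+x'>0$. An inactive step does not increase the discrepancy, and an active one multiplies it by at most $CL$. Along a fixed branch, the step at depth $j$ is active with conditional probability at most $C(2/3)^{j/2}$. The probability of at least $n$ active steps on this branch is at most
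\[
\sum_{0\le j_1<\dots<j_n}\ \prod_{i=1}^nC(2/3)^{j_i/2}\le C^n(2/3)^{n(n-1)/4}.
\]
This is negligible for $n=\lceil L^{2/3}\rceil$, and there are at most $h^{-C}$ branches. Set $E:=(CL)^{n+2}\Delta$. Outside a negligible event, all corresponding endpoints differ by at most $E$. On the same event, all terminal intervals and all unmatched arcs have length at most $E$.

If a time $r$ lies in a matched arc of the chain, its affine image in the corresponding arc of the diffusion is within $E$ of $r$. For any other $r$, both paths visit $O$ within time $2E$ of $r$. There are at most $h^{-C}$ matched arcs. Hence Lemma~\ref{lem:arc} and \eqref{eq:modulus} give
\[
D\le e^{CL^{2/3}}\sqrt E\le e^{L^{3/4}}\sqrt\Delta
\]
outside a negligible event.
\end{proof}

\appendix
\section{Proof of the excursion estimates}\label{app:kernel}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We compare resolvents in a sector and invert along a contour, as in the error analysis of parabolic problems with nonsmooth data \cite{tho}. We omit the index $\iota$ where possible.

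\medskip\noindent\emph{Step 1: the continuous problem.}
Let $\Sigma:=\{|\arg\lambda|\le5\pi/6,\ |\lambda|\ge\lambda_0\}$, with $\lambda_0$ large. For $\lambda\in\Sigma$ set $k:=\sqrt{2\lambda}$, so that $\operatorname{Re}k\ge|k|/4$. By contraction on the unit ball of $C_b([0,\infty))$, the equation
\[
v(x)=\int_0^\infty e^{-2ky}(2V-v^2)(x+y)\,dy
\]
has a solution that is analytic in $\lambda$. It satisfies $v'=2kv+v^2-2V$. Hence $\psi(x):=\exp(-\int_0^x(k+b+v))$ solves $\frac12\psi''+b\psi'=\lambda\psi$. By this equation and \textbf{(H1)},
\begin{equation}\label{eq:psi}
|\psi^{(j)}(x)|\le C|k|^je^{-|k|x/5},\qquad0\le j\le4 .
\end{equation}
For real $\lambda$, optional stopping gives $\psi(x)=\E_xe^{-\lambda\zeta}$. Thus $\Psi=-\psi'(0)$ extends analytically to $\Sigma$, with $|\Psi|\le C|k|$.

\medskip\noindent\emph{Step 2: the discrete problem.}
Let $\mathcal G_h$ be the transition operator on the edge minus the identity, divided by $h$. Define $\mu(0)=1$ and $\mu(x+\delta)p_-(x+\delta)=\mu(x)p_+(x)$, so that $\mu(x)\le e^{Cx}$. Let $\|f\|^2:=\delta\sum_{x\ge\delta}\mu(x)|f(x)|^2$. With zero boundary value, $\mathcal G_h$ is self-adjoint for this norm, with spectrum in $[-2/h,0]$.

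For $w:=1+h\lambda\notin[-1,1]$, let $\psi_h$ be the square-summable solution of $\mathcal G_h\psi_h=\lambda\psi_h$ with $\psi_h(0)=1$. For $|w|>1$ we have $\psi_h(\delta)=\E[w^{1-\zeta_h/h}]$. Therefore
\[
\Psi_h:=\frac{2p_+(0)}\delta\bigl(w-\psi_h(\delta)\bigr)
\]
is an odd analytic function of $w\notin[-1,1]$. We claim that
\begin{equation}\label{eq:Psih}
|\Psi_h-\Psi|\le Ch|\lambda|^{3/2},\qquad\lambda\in\Sigma,\quad|\lambda|\le2/h .
\end{equation}

Let $r:=(\mathcal G_h-\lambda)\psi$ and $\chi:=\psi_h-\psi$. Then $(\lambda-\mathcal G_h)\chi=r$ and $\chi(0)=0$. Taylor's formula, \eqref{eq:psi} and self-adjointness give
\[
\|\psi\|\le C|k|^{-1/2},\qquad\|r\|\le Ch|k|^{7/2},\qquad\|\chi\|\le2\|r\|/|\lambda|\le C|k|^{-1/2}.
\]
Summing $\mu\,(\psi\,\mathcal G_h\chi-\chi\,\mathcal G_h\psi)$ by parts yields
\[
\frac{p_+(0)}\delta\chi(\delta)=\delta\sum_{x\ge\delta}\mu\,r\,(\psi+\chi)=O(h|k|^3).
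\]
Moreover $\psi''(0)=2\lambda+2b(0)\Psi$, so
\[
w-\psi(\delta)=\delta\,(1-\delta b(0))\,\Psi+O(\delta^3|k|^3).
\]
The factor $2p_+(0)=1+\delta b(0)$ cancels the term $\delta b(0)$, and \eqref{eq:Psih} follows.

\medskip\noindent\emph{Step 3: inversion for the diffusion.}
For $t\le T$, let $\mathcal C$ be the boundary of $\{|\arg\lambda|\le5\pi/6,\ |\lambda|\ge\lambda_0T/t\}$, oriented upwards. We take $\lambda_0$ so large that $\sum_\iota c^\iota\Psi^\iota$ and $\sum_\iota a^\iota\Psi_h^\iota$ have modulus at most $|\lambda|/2$, the first on $\Sigma$ and the second in the range of \eqref{eq:Psih}. By \eqref{eq:laplace},
\[
S(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}\frac{\Psi}\lambda\,d\lambda,\qquad
\varrho(t)=\frac{-1}{2\pi i}\int_{\mathcal C}e^{\lambda t}\Psi\,d\lambda,\qquad
u^c(t)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{\lambda t}\,d\lambda}{\lambda+\sum_\iota c^\iota\Psi^\iota}.
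\]
For fixed real $\alpha$, scaling gives
\begin{equation}\label{eq:scaling}
\int_{\mathcal C}|\lambda|^\alpha e^{-|\lambda|t/C}\,|d\lambda|=O(t^{-\alpha-1}).
\end{equation}
Hence $|\varrho'|\le Ct^{-5/2}$, $|(u^c)'|\le C/t$ and $u^c(t)=1+O(\sqrt t)$. The Markov property gives $u^c(t)\ge u^c(t/n)^n$ for every $n$, so $u^c\asymp1$. The orders of $S$ and $\varrho$ follow from the Brownian case, because the Girsanov factor \eqref{eq:girsanov} has mean of order one under a Brownian arc. This proves the assertions about the diffusion.

\medskip\noindent\emph{Step 4: inversion for the chain.}
Let $t=nh$. The estimates are trivial for bounded $n$, so we assume $n\ge2\lambda_0T+2$. Let $\mathcal C_h:=\mathcal C\cap\{\operatorname{Re}\lambda\ge-1/h\}$. In the $w$-plane, $\mathcal C_h$ and its image under $w\mapsto-w$ form a closed curve around $[-1,1]$. For $|w|>1$,
\[
\Psi_h=\frac{2p_+(0)}\delta w-2h\sum_{j\text{ even}}\varrho_h(jh)w^{1-j},\qquad
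\frac{\Psi_h}{w^2-1}=\sum_{j\text{ even}}S_h(jh)w^{-j-1}.
\]
The renewal equation at $O$ and \eqref{eq:effective} give
\[
h\sum_{j\ge0}u_h^a(jh)w^{-j-1}=\frac1{\lambda+\sum_\iota a^\iota\Psi_h^\iota}.
\]
This function is also analytic off $[-1,1]$, because the chain is reversible. Cauchy's formula and the oddness of $\Psi_h$ give, for even $n$,
\[
\varrho_h(t)=\frac{-1}{2\pi i}\int_{\mathcal C_h}w^{n-2}\Psi_h\,d\lambda,\qquad
S_h(t)=\frac1{2\pi i}\int_{\mathcal C_h}\frac{w^n\Psi_h}{\lambda(1+h\lambda/2)}\,d\lambda .
\]

On $\mathcal C_h$ we have $|w|\ge1/2$ and $|1+h\lambda/2|\ge1/2$. On its straight parts, $|w|^2\le1-h|\lambda|/\sqrt3$. Since $|w-e^{h\lambda}|\le Ch^2|\lambda|^2$, it follows that
\[
|w^n|\le Ce^{-|\lambda|t/C},\qquad
|w^n-e^{\lambda t}|+|w^{n-2}-e^{\lambda t}|\le\frac{Ch}te^{-|\lambda|t/C}
\qquad\text{on }\mathcal C_h .
\]
In the continuous integrals, the part $\mathcal C\setminus\mathcal C_h$ gains a factor $e^{-n/C}$ in \eqref{eq:scaling}. Hence \eqref{eq:Psih} and \eqref{eq:scaling} yield
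\[
|\varrho_h(t)-\varrho(t)|\le Cht^{-5/2},\qquad|S_h(t)-S(t)|\le Cht^{-3/2}.
\]
For odd $n$ we use $S_h(t)=S_h(t-h)$.

Finally, $2\pi i\,u_h^a(t)$ is the integral of $w^n(\lambda+\sum_\iota a^\iota\Psi_h^\iota)^{-1}d\lambda$ over the closed curve. On the reflected half, $|\lambda|\ge1/h$ and, by oddness, $|\Psi^\iota_h|\le C/\delta$. This half therefore contributes $O(h/t)$. On $\mathcal C_h$, the discrete and continuous transforms differ by at most
\[
C|\lambda|^{-2}\bigl(h|\lambda|^{3/2}+|a-c|\,|\lambda|^{1/2}\bigr)\le C\Delta .
\]
The same comparison now gives $|u_h^a(t)-u^c(t)|\le C\Delta/t$.
\end{proof}

\section{Proofs for the coupling with the diffusion}\label{app:coupling}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
We first prove (i). Let $A=m-s$ and $B=t-m$, and define $A',B'$ in the same way. These four numbers lie between $(t-s)/3$ and $2(t-s)/3$. By the excursion formula, on the edge $\iota$ the law of $(x',y')$ has density
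\[
c^\iota\varrho^\iota(x+y)\,\frac{u^c(A'-x)\,u^c(B'-y)}{u^c(A'+B')}\qquad\text{on }(0,A')\times(0,B').
\]
The remaining mass, which corresponds to being at $O$, is $u^c(A')u^c(B')/u^c(A'+B')\ge1/C$. For the chain, each point $(x,y)\in(h\N)^2\cap((0,A]\times(0,B])$ with $x+y\in2h\N$ has mass
\[
2h^2a^\iota\varrho_h^\iota(x+y)\,\frac{u^a_h(A-x)\,u^a_h(B-y)}{u^a_h(A+B)} .
\]
Cut each square $[2ih,2ih+2h)\times[2jh,2jh+2h)$ into two halves. Spread over them the masses of $((2i+1)h,(2j+1)h)$ and $((2i+2)h,(2j+2)h)$, respectively. This moves each coordinate by at most $2h$, so it suffices to couple the resulting density with the continuous one.

Use the coordinates $(x,y)=(\theta\ell,(1-\theta)\ell)$, so that $dx\,dy=\ell\,d\ell\,d\theta$. Fix $\iota$ and $\theta\in(0,1)$. Let $f_h(\ell)$ and $f(\ell)$ be the two densities with respect to $d\ell\,d\theta$, and let $R:=\min\{A/\theta,B/(1-\theta)\}\le t-s$. For $\ell\le R$, both $A-x$ and $B-y$ are at least $(R-\ell)/3$. For $\ell\ge R$, one of them is at most $(R-\ell)/3$. By Lemma~\ref{lem:kernel}, there is a constant $C_1$ such that $f_h$ and $f$ vanish beyond $R+C_1\kappa$, are at most $C\ell^{-1/2}$ everywhere, and are at least $\ell^{-1/2}/C$ on $[C_1\kappa,R-C_1\kappa]$. The same lemma gives
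\[
|f_h-f|(\ell)\le C\ell^{-1/2}\min\Bigl\{1,\frac\kappa\ell+\frac\kappa{|R-\ell|}\Bigr\}.
\]
Let $H_h(\ell):=\int_\ell^\infty f_h$ and $H(\ell):=\int_\ell^\infty f$. Since $\kappa\ge h$, we obtain
\begin{equation}\label{eq:tails}
|H_h-H|(\ell)\le CL\kappa\,\ell^{-1/2},\qquad|H_h-H|(0)\le C\sqrt{L\kappa}\le C\sqrt{T/K}.
\end{equation}
The second bound follows by splitting the integral at $\ell=L\kappa$.

For $0<v<H_h(0)\vee H(0)$, we match $\inf\{\ell\ge0:H_h(\ell)\le v\}$ with $\inf\{\ell\ge0:H(\ell)\le v\}$. The value $0$ stands for being at $O$. Suppose that these numbers are $\ell_1<\ell_2$, in some order, and evaluate \eqref{eq:tails} at their midpoint. The lower bound on the densities gives
\[
\ell_2^{-1/2}\Bigl(\frac{\ell_2-\ell_1}2-3C_1\kappa\Bigr)\le CL\kappa\,\ell_2^{-1/2},
\]
so $\ell_2-\ell_1\le CL\kappa$.

We give these matched configurations the measure $dv\,d\theta$, summed over $\iota$. Its total mass is at most $C\sqrt{t-s}$. By \eqref{eq:tails}, it is also at most $1-1/C+C\sqrt{T/K}$, which is less than one for large $K$. We assign the remaining mass to the event that both bridges are at $O$. This is the required coupling.

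For (ii), $x'$ has density $c^\iota S^\iota(x)u^c(T-x)$ on the edge $\iota$, and an atom $u^c(T)\ge1/C$ at zero. The chain gives mass $ha^\iota S_h^\iota(x)u_h^a(T-x)$ to $x\in h\N\cap(0,T]$, which we spread over $(x-h,x]$. These densities satisfy the bounds above with $R=T$ and $\kappa=\Delta$, and the same matching applies.
\end{proof}

For Lemma~\ref{lem:arc} we need to turn a small error in a density into a small displacement. We say that a law is \emph{$s$-Gaussian} if it is the image of a centered Gaussian measure under a map that is $s$-Lipschitz along Cameron--Martin directions. For such a law $\nu_0$, the Gaussian isoperimetric inequality \cite{bor} states that $\nu_0(B^r)\ge\Phi(\Phi^{-1}(\nu_0(B))+r/s)$. Here $\Phi$ is the normal distribution function and $B^r$ is the closed $r$-neighborhood of $B$. In particular,
\begin{equation}\label{eq:iso}
\nu_0(B^r\setminus B)\ge\frac r{3s}\min\{\nu_0(B),1-\nu_0(B)\},\qquad0<r\le s .
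\end{equation}

\begin{lem}\label{lem:tilt}
Let $(\xi,\xi')$ be a coupling of laws $\mu_0,\nu_0$ on a complete separable metric space, with $\nu_0$ $s$-Gaussian. Let $\mu=f\mu_0$ and $\nu=g\nu_0$ be probability measures. Assume that, on an event $\Omega_0$,
\[
d(\xi,\xi')\le\rho,\qquad|f(\xi)/g(\xi')-1|\le\epsilon,\qquad\Lambda^{-1}\le g(\xi')\le\Lambda,
\]
where $3\Lambda^2\epsilon\le1$. Set $\beta:=\E[(1+f(\xi)+g(\xi'))\mathbf 1_{\Omega_0^c}]$. Then $\mu$ and $\nu$ can be coupled within distance $\rho+3\Lambda^2\epsilon s$, outside an event of probability at most $3\beta$.
\end{lem}

\begin{proof}
Let $A$ be closed, and set $B=A^\rho$ and $r=3\Lambda^2\epsilon s$. Then $\mu(A)\le\E[f(\xi)\mathbf 1_B(\xi')]+\beta$. The variable $f(\xi)-g(\xi')$ has mean zero, so we may estimate its integral over $\{\xi'\in B\}$ through either this event or its complement. This gives
\[
\mu(A)\le\nu(B)+\epsilon\Lambda\min\{\nu_0(B),1-\nu_0(B)\}+2\beta .
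\]
Since $\nu(B^r\setminus B)\ge\Lambda^{-1}\nu_0(B^r\setminus B)-\beta$, inequality \eqref{eq:iso} yields $\mu(A)\le\nu(A^{\rho+r})+3\beta$. By Strassen's theorem \cite{str}, this bound for all closed $A$ implies that the coupling exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
In Steps 1--3 we assume $b=0$ and $\ell=\ell'=nh$. We measure time in units of $h$ and space in units of $\delta$.

\medskip\noindent\emph{Step 1: the Brownian midpoint.}
For $x\ge0$ and $z>0$ let $g_m(x,z):=e^{-(z-x)^2/2m}(1-e^{-2xz/m})/x$, extended by continuity to $x=0$. Let $m=m_1+m_2$ with $m_1=\lfloor m/2\rfloor$. Suppose that a Brownian arc takes the values $x,y$ at two times $m$ apart. Its value $m_1$ after the first time then has a law $\nu_{x,y}$ with density proportional to $g_{m_1}(x,z)g_{m_2}(y,z)$. We have
\[
\partial_z\log g_m=\frac xm\coth\frac{xz}m-\frac zm=\frac{x-z}m+\frac{2x/m}{e^{2xz/m}-1}.
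\]
The middle expression increases with $x$. The last fraction is positive and decreases in both $x$ and $z$. By monotonicity of likelihood ratios, $\nu_{x,y}$ increases stochastically in $x$ and $y$, and $\nu_{x+r,y+r}$ is dominated by the translate of $\nu_{x,y}$ by $r\ge0$. Consequently,
\begin{equation}\label{eq:nonexp}
\text{the quantile functions of $\nu_{x,y}$ and $\nu_{x',y'}$ differ by at most }|x-x'|\vee|y-y'|.
\end{equation}
Likewise, $\nu_{x,x}$ lies stochastically between the normal law with mean $x$ and variance $m_1m_2/m$ and the translate of $\nu_{0,0}$ by $x$. Finally, the log-density of $\nu_{x,y}$ has second derivative at most $-1/m$. By Caffarelli's contraction theorem \cite{caf}, such a law is $\sqrt m$-Gaussian.

\medskip\noindent\emph{Step 2: the lattice midpoint.}
Let $N_m(x,z)$ count the walks of $m$ steps from $x$ to $z\ge1$ that are positive after time zero. The lattice analogue $\mu_{x,y}$ of $\nu_{x,y}$ is proportional to $N_{m_1}(x,z)N_{m_2}(y,z)$. We claim that, for $L^{10}\le m\le T/h$ and $|z-x|\le CL\sqrt m$ with the right parity,
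\begin{equation}\label{eq:local}
N_m(x,z)=\alpha_{m,x}\,g_m(x,z)\bigl(1+O(L^4/m)\bigr),
\end{equation}
where $\alpha_{m,x}$ does not depend on $z$. Stirling's formula gives the Gaussian approximation of $\binom m{(m+z-x)/2}$ with this accuracy. The ratio of $N_m(x,z)$ to this coefficient is $z/m$ if $x=0$. For $x\ge1$, the reflection principle shows that it is $1-\Pi$, where $\Pi=0$ if $x+z>m$, and otherwise
\[
\Pi=\exp\Bigl(-2\sum_j\operatorname{artanh}\frac{j+1}{m+1}\Bigr),\qquad j=|z-x|,\,|z-x|+2,\dots,z+x-2 .
\]
As $\sum_j(j+1)=xz$, we have $\Pi\le e^{-2xz/(m+1)}$. This settles the case $xz\ge L^2m$. In the other case $(x+z)^2\le CL^2m$, so $-\log\Pi=(2xz/m)(1+O(L^2/m))$. Then $1-\Pi=(1-e^{-2xz/m})(1+O(L^2/m))$, and \eqref{eq:local} follows.

Now let $m\ge4L^{10}$ and $|x-y|\le L\sqrt m$. The set $\{|z-x|>3L\sqrt m\}$ has negligible mass under $\nu_{x,y}$, by Step 1. The same holds under $\mu_{x,y}$. Indeed, Hoeffding's inequality applies to the unconditioned lattice bridge, and that bridge is positive at interior times with probability at least $1/(2m)$.

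Let $\hat\nu_0$ be the law on the lattice of the right parity with weights proportional to the density of $\nu_{x,y}$. Define $\hat\nu_\theta$ in the same way on this lattice shifted by $\theta\in[0,2]$, so that $\hat\nu_2=\hat\nu_0$. By log-concavity, the translate of $\hat\nu_\theta$ by $-\theta$ decreases stochastically in $\theta$. Hence every $\hat\nu_\theta$ can be coupled with $\hat\nu_0$ within distance $2$. So can $\nu_{x,y}$, which is a mixture of them.

By \eqref{eq:local}, $d\mu_{x,y}/d\hat\nu_0=1+O(L^4/m)$ outside a set that is negligible for both laws. We apply Lemma~\ref{lem:tilt} with $\mu_0=\hat\nu_0$, $\nu_0=\nu_{x,y}$ and $g=1$. It couples $\mu_{x,y}$ and $\nu_{x,y}$ within distance $2+CL^4/\sqrt m\le3$, outside a negligible event. The terminal values of incomplete arcs have laws proportional to $N_n(0,\cdot)$ and $g_n(0,\cdot)$. The same argument couples them within distance $3$ when $n\ge4L^{10}$.

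\medskip\noindent\emph{Step 3: dyadic construction.}
Couple the terminal values first, if the arcs are incomplete. Then bisect until all intervals are shorter than $4L^{10}$. The lattice arc is a simple random walk conditioned on an event of probability at least $n^{-3/2}/C$. Hence, outside a negligible event, $|x-y|\le L\sqrt m$ on every interval. By Step 2 and \eqref{eq:nonexp}, each of the at most $CL$ generations adds at most $3$ to the error. On the final intervals both arcs oscillate by at most $4L^{10}$, outside a negligible event. The arcs are thus within $CL^{10}$ of each other. For $n<4L^{10}$ this holds under any coupling.

\medskip\noindent\emph{Step 4: drift and unequal lengths.}
We return to the original units, interpolate the lattice arc linearly, and parametrize both arcs by $[0,1]$. Let $\mu_0,\nu_0$ be their laws for $b=0$. By Step 3 and Brownian scaling, these laws can be coupled within
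\[
\rho:=CL^{10}\sqrt{h+|\ell-\ell'|}
\]
outside a negligible event. By the representation recalled in Section~\ref{sec:prelim}, $\nu_0$ is $\sqrt T$-Gaussian for the uniform norm.

The true laws have densities proportional to $M$, given by \eqref{eq:girsanov}, and to
\[
M_h:=\prod_{k<n}\bigl(1+b(x_k)(x_{k+1}-x_k)\bigr)
=\exp\Bigl(\int_0^{x_n}b(x)\,dx-h\sum_{k<n}V(x_k)+O(\delta)\Bigr).
\]
Here $n=\ell/h$, and the second expression follows from Taylor's formula. Under $\mu_0$ and $\nu_0$ we have $\E M_h^2\le Ch^{-3/2}$, $\E M^2\le C$ and $\E M\asymp1$. By the Cauchy--Schwarz inequality, negligible events therefore stay negligible under these weights.

Let $\Omega_0$ be the event that the arcs are within $\rho$ of each other and that the Brownian arc ends below $L^{2/3}$. Its complement is negligible. On $\Omega_0$ we have $|\log(M_h/M)|\le C\rho$ and $|\log M|\le CL^{2/3}$. When $\rho\le1$, it follows that $\E M_h/\E M=1+O(\rho)$. The normalized densities then satisfy the bounds of Lemma~\ref{lem:tilt} with $\epsilon=C\rho$ and $\Lambda=e^{CL^{2/3}}$. If $3\Lambda^2\epsilon\le1$, that lemma gives the result. Otherwise the asserted bound exceeds $L^2$, after increasing its constant. Any coupling then works, since both arcs stay below $CL$ outside a negligible event.
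\end{proof}

\end{document}
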